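# When can a strongly pseudomonotone equilibrium problem on a Hadamard manifold be solved in finitely many steps?

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider equilibrium problems on an $n$-dimensional Hadamard manifold that are strongly pseudomonotone with modulus $\beta$ and of Lipschitz type with constant $L$. Linear conditioning is known to make the modified projection method terminate, and we ask whether it is necessary. For that method it is. If the bifunction is, for instance, monotone or differentiable, and the step sizes are nonsummable with supremum below $\min\{1/L,2\beta/L^2\}$, then termination from a dense set of initial points is equivalent to linear conditioning. For strongly monotone bifunctions, linear conditioning is also necessary for any deterministic method to solve all small perturbations of the problem exactly. For an individual problem it is not necessary. We give a method that moves the centre of the proximal term and terminates under a strictly weaker condition, which holds whenever the solution is a corner of the feasible set. For fixed $L/\beta$ and up to logarithms, it needs $\min\{n,\sigma^{-2}\}$ subproblems, where $\sigma$ is the aperture in that condition. This order cannot be improved by deterministic methods, even in Euclidean space.

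**Keywords** Equilibrium problems · Hadamard manifolds · Modified projection method · Linear conditioning · Finite termination · Degenerate solutions

**Mathematics Subject Classification** 49J40 · 65K15 · 90C33 · 90C60

## 1 Introduction

The equilibrium problem of Blum and Oettli (1994) treats convex minimization, variational inequalities and Nash equilibria in one framework. Iterative methods usually reach its solution only in the limit, but some problems are solved exactly after finitely many steps. Rockafellar (1976) proved this for the proximal point method when the origin is an interior point of the value of the operator at a solution. His hypothesis developed into weak sharpness (Ferris 1991; Burke and Ferris 1993; Marcotte and Zhu 1998) and, for bifunctions, into linear conditioning (Moudafi 2007; Nguyen et al. 2020; Sultana and Valecha 2023).

On Hadamard manifolds, Bento and Cruz Neto (2012) obtained finite termination of the proximal point method for weak sharp minima. An et al. (2025) studied the modified projection method for strongly pseudomonotone bifunctions of Lipschitz type. They showed that it terminates under linear conditioning with modulus $\gamma$, and they bounded the number of iterations by a multiple of $d^2(x_0,x^*)/\gamma^2$.

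All of these results give sufficient conditions. Even the equivalences in Burke and Ferris (1993) and Al-Homidan et al. (2017) assume weak sharpness and then describe the sequences that terminate. The closest converse statements that we know concern other questions. Luke et al. (2020) showed that metric subregularity is necessary for linear convergence of fixed point iterations. They also observed that consistent convex alternating projections stop after one step or never. Behling et al. (2021) characterized finite convergence of a single sequence of alternating projections.

This paper asks whether linear conditioning is necessary for finite termination in the setting of An et al. (2025). The answer has three parts.

First, it is necessary for the modified projection method, under a mild symmetry assumption (A5) and for step sizes with supremum below $\min\{1/L,2\beta/L^2\}$. Without linear conditioning there is a relatively open set that excludes the solution and that the iterates cannot leave, however these step sizes are chosen (Theorems 3.1 and 3.2). Examples show that (A5), the bound $1/L$ and finite dimensionality are all needed.

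Second, for strongly monotone bifunctions it is necessary for every deterministic method, if termination is to survive small perturbations of the data (Theorem 3.3).

Third, it is not necessary for solving a given problem. We introduce *oblique conditioning*, which is linear conditioning up to an unknown linear term, and a method that terminates under it (Theorem 4.1). This part does not use (A5). If the solution is a corner of the feasible set, oblique conditioning is automatic. In Euclidean space the resulting bound then depends neither on $\gamma$ nor on the initial point. Theorem 4.2 gives a lower bound that matches up to logarithms for fixed $L/\beta$.

The new method searches for a linear term that removes the degeneracy without moving the solution. This is in the spirit of exact regularization (Mangasarian and Meyer 1979; Friedlander and Tseng 2007). The search uses either the perceptron rule (Novikoff 1962) or the centre of gravity rule (Levin 1965; Newman 1965). What is new is that restarting the modified projection method supplies the separating hyperplanes these rules need, at a cost independent of the distance to the solution. Active constraints at degenerate solutions can also be identified by the technique of Facchinei et al. (1998), but that requires explicit smooth constraints.

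Section 2 fixes the setting and collects the basic estimates. Section 3 proves the necessity results. Section 4 presents the new method and the lower bound, and Sect. 5 concludes.

## 2 Preliminaries

For the geometric facts below, see Sakai (1996) and Udriste (1994). Throughout, $\mathcal M$ is a Hadamard manifold of dimension $n$ with distance $d$. Open and closed balls are denoted by $B(x,r)$ and $\overline B(x,r)$, and they are convex. The map $(x,y)\mapsto\exp_x^{-1}y$ is smooth, the gradient of $\frac12d^2(w,\cdot)$ at $z$ is $-\exp_z^{-1}w$, and

$$d^2(x,y)+d^2(y,z)-2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle\le d^2(x,z)\qquad\forall x,y,z\in\mathcal M.\tag{1}$$

A function that is convex on an open set is locally Lipschitz there.

Let $\mathcal X\subset\mathcal M$ be nonempty, closed and convex, and let $f:\mathcal M\times\mathcal M\to\mathbb R$ satisfy $f(x,x)=0$ on $\mathcal X$. The equilibrium problem asks for $x^*\in\mathcal X$ with

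$$f(x^*,y)\ge0\qquad\forall y\in\mathcal X.\tag{2}$$

The following hypotheses are those under which An et al. (2025) analyze their method. They are in force throughout.

**Assumption (A):**

(A1) For each $x\in\mathcal X$, $f(x,\cdot)$ is convex on an open set containing $\mathcal X$.

(A2) For each $y\in\mathcal X$, $f(\cdot,y)$ is upper semicontinuous on $\mathcal X$.

(A3) $f$ is strongly pseudomonotone with modulus $\beta>0$: if $x,y\in\mathcal X$ and $f(x,y)\ge0$, then $f(y,x)\le-\beta d^2(x,y)$.

(A4) $f$ satisfies the Lipschitz-type condition of Quoc and Muu (2012) with constant $L>0$:

$$f(x,z)\le f(x,y)+f(y,z)+Ld(x,y)d(y,z)\qquad\forall x,y,z\in\mathcal X.\tag{3}$$

We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$ on $\mathcal X\times\mathcal X$, and *strongly monotone* with modulus $\beta$ if this sum is at most $-\beta d^2(x,y)$.

Under Assumption (A), problem (2) has exactly one solution $x^*$ (An et al. 2025, Theorem 3.2). We write

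$$\hat y:=\exp_{x^*}^{-1}y,\qquad\text{so that}\quad\|\hat y\|=d(y,x^*).$$

By (A3),

$$f(x^*,y)\ge0\quad\text{and}\quad-f(y,x^*)\ge\beta\|\hat y\|^2\qquad\forall y\in\mathcal X.\tag{4}$$

**Definition 2.1** (Moudafi 2007; An et al. 2025) The bifunction $f$ is *linearly conditioned* with modulus $\gamma>0$ if $-f(y,x^*)\ge\gamma\|\hat y\|$ for all $y\in\mathcal X$.

For $\lambda>0$, $x\in\mathcal X$ and $w\in\mathcal M$, consider the strongly convex subproblem

$$P_\lambda(x,w):=\operatorname{argmin}\Big\{\lambda f(x,y)+\tfrac12d^2(w,y):y\in\mathcal X\Big\},\tag{5}$$

and put $s_\lambda(x):=P_\lambda(x,x)$. The *modified projection method* is the iteration $x_{k+1}=s_{\lambda_k}(x_k)$. It *terminates* if $x_k=x^*$ for some $k$. By inequality (23) of An et al. (2025), for $x\in\mathcal X$ and $0<\lambda<2\beta/L^2$,

$$\big[1+\lambda(2\beta-\lambda L^2)\big]\,d^2(s_\lambda(x),x^*)\le d^2(x,x^*).\tag{6}$$

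**Lemma 2.1** *Let $z=P_\lambda(x,w)$. Then*

$$\langle\exp_z^{-1}w,\exp_z^{-1}y\rangle\le\lambda[f(x,y)-f(x,z)]\qquad\forall y\in\mathcal X,\tag{7}$$

*and*

$$(1-\lambda L)\|\hat z\|^2-\lambda f(z,x^*)\le\langle\hat w,\hat z\rangle+\lambda L\|\hat x\|\|\hat z\|.\tag{8}$$

*Proof* The objective in (5) has a nonnegative right derivative at $t=0$ along $t\mapsto\exp_z(t\exp_z^{-1}y)$. By convexity, the right derivative of $f(x,\cdot)$ along this geodesic is at most $f(x,y)-f(x,z)$. This gives (7).

Apply (1) at the vertices $z$ and $x^*$ of the triangle $w,z,x^*$ and add the two inequalities. The result is

$$\|\hat z\|^2-\langle\hat w,\hat z\rangle\le\langle\exp_z^{-1}w,\exp_z^{-1}x^*\rangle.$$

By (7) and (3), the right side is at most $\lambda[f(z,x^*)+Ld(x,z)\|\hat z\|]$. Since $d(x,z)\le\|\hat x\|+\|\hat z\|$, (8) follows. □

Let $Q_q:\mathcal T_q\mathcal M\to\mathcal T_{x^*}\mathcal M$ denote parallel transport along the geodesic from $q$ to $x^*$.

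**Lemma 2.2** *There is $r_0\in(0,\infty]$, depending only on $\mathcal M$ and $x^*$, such that for all $q,y,y'\in\overline B(x^*,r_0)$,*

$$\big\|Q_q(\exp_q^{-1}y-\exp_q^{-1}y')-(\hat y-\hat y')\big\|\le\frac{\|\hat q\|}{r_0}\,d(y,y').\tag{9}$$

*In Euclidean space one may take $r_0=\infty$.*

*Proof* The map $E(q,y)=Q_q\exp_q^{-1}y-\hat y$ is smooth, and $E(x^*,\cdot)=0$. Hence there is $H\ge1$ such that $\|D_yE(q,y)\|\le H\|\hat q\|$ for $q,y\in\overline B(x^*,1)$. Take $r_0=1/H$ and integrate along the geodesic from $y'$ to $y$. In Euclidean space $E$ does not depend on $y$. □

## 3 Necessity of linear conditioning

Linear conditioning concerns $f(\cdot,x^*)$, while the subproblems near the solution are governed by $f(x^*,\cdot)$. The next assumption links the two. It is used only where it is named.

(A5) If $y_k\in\mathcal X\setminus\{x^*\}$, $y_k\to x^*$ and $f(y_k,x^*)/\|\hat y_k\|\to0$, then $f(x^*,y_k)/\|\hat y_k\|\to0$.

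**Remark 3.1** By (4), (A5) holds whenever $f(y,x^*)+f(x^*,y)\le o(\|\hat y\|)$ as $y\to x^*$ in $\mathcal X$. This covers the following cases.

(a) $f$ is monotone.

(b) $f$ is differentiable at $(x^*,x^*)$, since the sum is then $f(y,y)+o(\|\hat y\|)$.

(c) $f$ satisfies the two-sided condition $|f(x,y)+f(y,z)-f(x,z)|\le Ld(x,y)d(y,z)$ of Anh and Hai (2017).

Moreover, (A5) is preserved when $f(x,y)$ is multiplied by a function of $x$ that lies between two positive constants. It holds vacuously when $f$ is linearly conditioned.

### 3.1 The modified projection method

Let

$$\mathcal C:=\{v\in\mathcal T_{x^*}\mathcal M:\langle v,\hat y\rangle\le f(x^*,y)\ \ \forall y\in\mathcal X\}$$

be the subdifferential of $f(x^*,\cdot)$ at $x^*$ relative to $\mathcal X$. Call a unit vector $u$ *critical* if there are $y_k\in\mathcal X\setminus\{x^*\}$ with

$$y_k\to x^*,\qquad\hat y_k/\|\hat y_k\|\to u,\qquad f(x^*,y_k)/\|\hat y_k\|\to0.\tag{10}$$

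The set $\Sigma$ of critical vectors is closed by a diagonal argument, and hence compact.

**Lemma 3.1**

*(i) $\langle v,u\rangle\le0$ for all $v\in\mathcal C$ and $u\in\Sigma$.*

*(ii) Assume (A5). If $y_k\in\mathcal X\setminus\{x^*\}$ and $f(y_k,x^*)/\|\hat y_k\|\to0$, then a subsequence of $\hat y_k/\|\hat y_k\|$ converges to a point of $\Sigma$. In particular, $\Sigma\ne\emptyset$ if $f$ is not linearly conditioned.*

*(iii) If $f$ is linearly conditioned with modulus $\gamma$, then $f(x^*,y)\ge\gamma\|\hat y\|$ on $\mathcal X$.*

*Proof* For (i), insert the sequence (10) in the definition of $\mathcal C$ and divide by $\|\hat y_k\|$.

In (ii), (4) gives $y_k\to x^*$. The claim follows from (A5) and the compactness of the unit sphere.

For (iii), let $y_t=\exp_{x^*}(t\hat y)$ with $0<t\le1$. By convexity and (3),

$$tf(x^*,y)\ge f(x^*,y_t)\ge-f(y_t,x^*)-Lt^2\|\hat y\|^2\ge t\gamma\|\hat y\|-Lt^2\|\hat y\|^2.$$

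Divide by $t$ and let $t\to0$. □

The next lemma says that near the solution the method makes little progress in critical directions, uniformly in the step size.

**Lemma 3.2** *For every $\varepsilon>0$ there is $r>0$ with the following property. If $x\in\mathcal X\cap B(x^*,r)$, $0<\lambda<2\beta/L^2$ and $z=s_\lambda(x)$, then $\langle\hat x-\hat z,u\rangle\le\varepsilon\lambda$ for all $u\in\Sigma$.*

*Proof* Let $x_k\to x^*$ in $\mathcal X$, let $0<\lambda_k<2\beta/L^2$, and put $z_k=s_{\lambda_k}(x_k)$. By Lemma 3.1(i), it suffices to show that the sequence $(\hat x_k-\hat z_k)/\lambda_k$ is bounded and has all its cluster points in $\mathcal C$.

By (6), $z_k\to x^*$. Put $p_k=\lambda_k^{-1}\exp_{z_k}^{-1}x_k$. Inequality (7) with $y=x_k$, followed by (3), gives

$$\frac{d^2(x_k,z_k)}{\lambda_k}\le-f(x_k,z_k)\le f(x^*,x_k)-f(x^*,z_k)+L\|\hat x_k\|\,d(x_k,z_k).$$

Since $f(x^*,\cdot)$ is Lipschitz near $x^*$, the numbers $\|p_k\|=d(x_k,z_k)/\lambda_k$ are bounded.

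Now fix $y\in\mathcal X$. By (7), two applications of (3), and $f(z_k,x^*)\le0$,

$$\begin{aligned}\langle p_k,\exp_{z_k}^{-1}y\rangle&\le[f(x_k,y)-f(x_k,x^*)]+[f(x_k,x^*)-f(x_k,z_k)]\\&\le f(x^*,y)+L\|\hat x_k\|\|\hat y\|+Ld(x_k,z_k)\|\hat z_k\|.\end{aligned}$$

Hence every cluster point of $Q_{z_k}p_k$ lies in $\mathcal C$. Finally, (9) with $q=y'=z_k$ and $y=x_k$ shows that, for large $k$,

$$\big\|Q_{z_k}p_k-(\hat x_k-\hat z_k)/\lambda_k\big\|\le\|\hat z_k\|\|p_k\|/r_0\to0.\qquad\square$$

**Theorem 3.1** *Assume (A5), and let $0<b<\min\{1/L,2\beta/L^2\}$. If $f$ is not linearly conditioned, then there is a set $\mathcal W\subset\mathcal X\setminus\{x^*\}$, open in $\mathcal X$ and with $x^*$ in its closure, such that*

$$s_\lambda(\mathcal W)\subset\mathcal W\qquad\forall\lambda\in(0,b].$$

*Moreover, there is $\delta>0$ such that $s_\lambda(x)\in\mathcal W\cup\{x^*\}$ whenever $\lambda\in(0,b]$, $x\in\mathcal X$ and $d(x,x^*)\le\delta\lambda$.*

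*Proof* By Lemma 3.1(ii), $\Sigma\neq\emptyset$. Put $\pi(y)=\max_{u\in\Sigma}\langle\hat y,u\rangle$ and fix $\kappa\in(bL,1)$. There is $\nu>0$ such that

$$-f(y,x^*)\ge2\nu\|\hat y\|\qquad\text{for all }y\in\mathcal X\text{ with }\pi(y)\le\kappa\|\hat y\|.\tag{11}$$

Otherwise Lemma 3.1(ii) would give a sequence of such points whose directions converge to a point of $\Sigma$. Along it $\pi(y)/\|\hat y\|$ would tend to $1$, although $\kappa<1$.

Choose $r\le\nu/(2L)$ so that Lemma 3.2 holds with $\varepsilon=\kappa\nu$, and set

$$\mathcal W=\{y\in\mathcal X:\|\hat y\|<r,\ \pi(y)>\kappa\|\hat y\|\}.$$

This set is open in $\mathcal X$ and does not contain $x^*$. It contains the tail of every sequence satisfying (10), so $x^*$ lies in its closure.

Let $x\in\mathcal X\cap B(x^*,r)$, $\lambda\in(0,b]$ and $z=s_\lambda(x)$. By (6), $\|\hat z\|\le\|\hat x\|<r$. If $z\notin\mathcal W\cup\{x^*\}$, then (11) applies to $z$. Dividing (8), with $w=x$, by $\|\hat z\|$ gives

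$$\|\hat z\|+2\lambda\nu\le\|\hat x\|+\lambda L(\|\hat x\|+\|\hat z\|)\le\|\hat x\|+\lambda\nu.$$

Thus

$$z\notin\mathcal W\cup\{x^*\}\quad\Longrightarrow\quad\|\hat z\|\le\|\hat x\|-\lambda\nu.\tag{12}$$

This proves the last assertion for any positive $\delta<\min\{\nu,r/b\}$.

Now let $x\in\mathcal W$. If $z=x^*$, then (7) and (3) give

$$\langle\hat x,\hat y\rangle\le\lambda[f(x,y)-f(x,x^*)]\le\lambda f(x^*,y)+\lambda L\|\hat x\|\|\hat y\|\qquad\forall y\in\mathcal X.$$

Inserting the sequences (10), we obtain $\pi(x)\le\lambda L\|\hat x\|<\kappa\|\hat x\|$, which contradicts $x\in\mathcal W$. So $z\ne x^*$. If $z\notin\mathcal W$, then Lemma 3.2 and (12) yield

$$\pi(z)\ge\pi(x)-\kappa\nu\lambda>\kappa(\|\hat x\|-\lambda\nu)\ge\kappa\|\hat z\|.$$

This says that $z\in\mathcal W$, again a contradiction. Hence $s_\lambda(\mathcal W)\subset\mathcal W$. □

**Theorem 3.2** *Assume (A5), and let $\{\lambda_k\}$ be positive step sizes with*

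$$\sum_k\lambda_k=\infty\qquad\text{and}\qquad b:=\sup_k\lambda_k<\min\{1/L,2\beta/L^2\}.$$

*The following statements are equivalent.*

*(i) $f$ is linearly conditioned.*

*(ii) The modified projection method terminates from every initial point in $\mathcal X$.*

*(iii) It terminates from every initial point in some dense subset of $\mathcal X$.*

*Proof* Assume (i), with modulus $\gamma$. The product of the numbers $1+\lambda_k(2\beta-bL^2)$ diverges, so $\|\hat x_k\|$ decreases to $0$ by (6). If $x_{k+1}\ne x^*$, then (8) gives

$$\|\hat x_{k+1}\|\le\|\hat x_k\|-\lambda_k(\gamma-2L\|\hat x_k\|).$$

Since $\sum_k\lambda_k=\infty$, this cannot hold for all $k$. Thus (ii) holds. Clearly (ii) implies (iii). If (i) fails, every dense subset of $\mathcal X$ meets the set $\mathcal W$ of Theorem 3.1, so (iii) fails. □

Whether or not $f$ is linearly conditioned, termination cannot occur arbitrarily late when the step sizes are bounded away from zero.

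**Corollary 3.1** *Assume (A5), and let $0<a\le b<\min\{1/L,2\beta/L^2\}$ and $R>0$. There is $N$ such that every run of the method with step sizes in $[a,b]$ and $d(x_0,x^*)\le R$ either satisfies $x_N=x^*$ or never terminates.*

*Proof* If $f$ is linearly conditioned, this follows from the iteration bound of An et al. (2025, Theorem 4.4). Otherwise take $\mathcal W$ and $\delta$ from Theorem 3.1. By (6), there is $N$ such that $d(x_{N-1},x^*)\le\delta a$ in every such run. Then $x_N\in\mathcal W\cup\{x^*\}$, and $\mathcal W$ is invariant. □

The next three examples show the limits of Theorem 3.2.

**Example 3.1** (The bound $1/L$ is sharp.) Let $\mathcal X=[0,\infty)\subset\mathbb R$ and $f(x,y)=x(y-x)$. Then $f$ is monotone, $\beta=L=1$ and $x^*=0$. Since $-f(y,0)=y^2$, $f$ is not linearly conditioned. Nevertheless $s_\lambda\equiv0$ for every $\lambda\in[1/L,2\beta/L^2)$.

**Example 3.2** ((A5) cannot be dropped.) Let $\mathcal X=[0,1/4]\subset\mathbb R$ and

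$$f(x,y)=y-x+g(x,y),\qquad g(x,y)=\big(1-\sqrt{|x|}\big)\max\{x-y,0\}.$$

Conditions (A1) and (A2) are clear. If $x,y\in\mathcal X$ and $f(x,y)\ge0$, then $y\ge x$. In that case $f(y,x)=-\sqrt y\,(y-x)\le-2(y-x)^2$, so (A3) holds.

We claim that $g(x,z)\le g(x,y)+g(y,z)$ on $\mathcal X$, so that (3) holds for every $L>0$. Only the case $z<x$ needs proof. If $y\le x$, the claim follows from $1-\sqrt y\ge1-\sqrt x$. If $y>x$, it follows because $t\mapsto(1-\sqrt t)(t-z)$ has derivative at least $1-\frac32\sqrt t>0$ on $(z,1/4]$.

Here $x^*=0$ and $-f(y,0)=y^{3/2}$, so $f$ is not linearly conditioned. However, $s_\lambda(x)=\max\{x-\lambda\sqrt x,0\}$, whence $\sqrt{x_{k+1}}\le\max\{\sqrt{x_k}-\lambda_k/2,0\}$. The method terminates from every point for all nonsummable step sizes.

**Example 3.3** (Finite dimension is needed.) In $\ell^2$, let $\mathcal X=\prod_{i\ge1}[0,4^{-i}]$ and $f(x,y)=\langle x+p,y-x\rangle$, where $p=(2^{-i})_{i\ge1}$. Then $f$ is monotone, $\beta=L=1$ and $x^*=0$. Testing along the coordinate axes shows that $f$ is not linearly conditioned. A step of size $\lambda<1$ replaces the $i$th coordinate $t$ by $\max\{(1-\lambda)t-\lambda2^{-i},0\}$. Hence the method has terminated once the step sizes add up to $1/2$.

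### 3.2 Arbitrary methods under perturbation

By a *deterministic method* on $\mathcal X$ we mean any rule producing points $x_0,x_1,\ldots\in\mathcal X$ in which $x_k$ depends on $f$ only through the functions $f(x_0,\cdot),\ldots,f(x_{k-1},\cdot)$. It *solves* a problem if some $x_k$ is the solution. Each subproblem (5) uses one such function, so methods built from these subproblems are included.

An *$\varepsilon$-perturbation* of $f$ is a bifunction

$$f_\eta(x,y)=f(x,y)+\eta(x)[h(y)-h(x)],$$

where $h:\mathcal M\to\mathbb R$ is convex and $1$-Lipschitz, and $\eta:\mathcal M\to[0,\varepsilon]$ is $\varepsilon$-Lipschitz. The added term changes $f(x,y)+f(y,z)-f(x,z)$ by $[\eta(y)-\eta(x)][h(z)-h(y)]$. Hence, if $f$ is strongly monotone with modulus $\beta>\varepsilon$, then $f_\eta$ is strongly monotone and satisfies Assumption (A) with constants $\beta-\varepsilon$ and $L+\varepsilon$.

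**Theorem 3.3** *Let $f$ be strongly monotone with modulus $\beta$. Then $f$ is linearly conditioned if and only if, for some $\varepsilon\in(0,\beta)$, a single deterministic method solves all $\varepsilon$-perturbations of $f$.*

*Proof* Let $f$ be linearly conditioned with modulus $\gamma$, and let $\varepsilon<\min\{\beta,\gamma\}$. By Lemma 3.1(iii), both $f_\eta(x^*,y)$ and $-f_\eta(y,x^*)$ are at least $(\gamma-\varepsilon)\|\hat y\|$. So every $\varepsilon$-perturbation has the solution $x^*$ and is linearly conditioned. By Theorem 3.2, the modified projection method with one small constant step size solves all of them.

Conversely, suppose that $f$ is not linearly conditioned. Fix $\varepsilon\in(0,\beta)$ and a deterministic method. By Remark 3.1 and Lemma 3.1(ii) there is $u\in\Sigma$. Take $h=d(\cdot,\exp_{x^*}u)$, whose gradient at $x^*$ is $-u$.

For $t\in[0,\varepsilon]$, let $\xi(t)$ be the solution for the constant function $\eta\equiv t$. Strong monotonicity gives $\beta\,d(\xi(t),\xi(t'))\le|t-t'|$. Along the sequence (10) we have $f_t(x^*,y_k)/\|\hat y_k\|\to-t$, so $\xi(t)\ne x^*=\xi(0)$ for $t>0$. Thus $\xi$ is continuous and is not constant on $(0,\varepsilon)$.

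Let $S$ be the set of $t\in(0,\varepsilon)$ at which $\xi$ is not locally constant. If $\xi$ is not constant on an open interval $I\subset(0,\varepsilon)$, then $\xi(I)$ is uncountable, while $\xi(I\setminus S)$ is countable. Therefore

$$\xi(I\cap S)\ \text{is uncountable.}\tag{13}$$

Choose $t_0\in S$, and put $\eta_0\equiv t_0$, $B_0=B(\xi(t_0),1)$ and $\delta=\min\{t_0,\varepsilon-t_0\}$. Suppose that $\eta_k$ equals a constant $t_k\in S$ on an open ball $B_k$ centred at $\xi(t_k)$. Let $x_k$ be the point with index $k$ that the method produces for $f_{\eta_k}$. Take a Lipschitz function $\chi:\mathcal M\to[0,1]$ that vanishes outside $B_k$ and equals $1$ near $\xi(t_k)$. By (13), we can choose $t_{k+1}\in S$ with $\xi(t_{k+1})\ne x_k$, so close to $t_k$ that

- $\chi=1$ near $\xi(t_{k+1})$, and
- the supremum norm and the Lipschitz constant of $(t_{k+1}-t_k)\chi$ are at most $2^{-k-2}\delta$.

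Put $\eta_{k+1}=\eta_k+(t_{k+1}-t_k)\chi$. Let $B_{k+1}$ be an open ball centred at $\xi(t_{k+1})$ whose closure lies in $\{\chi=1\}\setminus\{x_k\}$.

The limit $\eta=\lim\eta_k$ defines an $\varepsilon$-perturbation, and $\eta(x_i)=\eta_k(x_i)$ whenever $i<k$. By induction, the method applied to $f_\eta$ produces exactly $x_0,x_1,\ldots$. Let $t=\lim t_k$. The point $\xi(t)$ lies in every $B_k$, so it differs from every $x_k$, and $\eta(\xi(t))=t$. The last equality shows that $\xi(t)$ is the solution for $f_\eta$. Hence the method does not solve this perturbation. □

## 4 Shifted projection method: finite termination without linear conditioning

### 4.1 Oblique conditioning

**Definition 4.1** The bifunction $f$ is *obliquely conditioned* with aperture $\sigma\in(0,1]$ and modulus $\mu>0$ if there is $c\in\mathcal T_{x^*}\mathcal M$ with $\|c\|\le1$ such that

$$-f(y,x^*)\ge\mu\big[\sigma\|\hat y\|+\langle c,\hat y\rangle\big]\qquad\forall y\in\mathcal X.\tag{14}$$

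We call $x^*$ a *$\sigma$-corner* of $\mathcal X$ if there is $c$ with $\|c\|\le1$ and $\langle c,\hat y\rangle\le-\sigma\|\hat y\|$ for all $y\in\mathcal X$.

Linear conditioning is the case $c=0$, $\sigma=1$. The left side of (14) is nonnegative, so (14) remains true when $\mu$ is decreased. For the same reason, at a $\sigma$-corner it holds for every $\mu$, with no further condition on $f$. Every vertex of a polytope is a corner, and every vertex of a box in $\mathbb R^n$ is an $n^{-1/2}$-corner.

**Proposition 4.1** *Assume (A5). Then $f$ is obliquely conditioned if and only if $\operatorname{int}\mathcal C\ne\emptyset$, and $f$ is linearly conditioned if and only if $\mathbf 0\in\operatorname{int}\mathcal C$.*

*Proof* If (14) holds, the argument for Lemma 3.1(iii) shows that $f(x^*,y)$ is at least the right side of (14). So $\mathcal C$ contains the ball of radius $\mu\sigma$ about $\mu c$.

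Conversely, let $\mathcal C$ contain the closed ball of radius $\rho>0$ about $c_0$. Put $R=\max\{\|c_0\|,\rho\}$, $c=c_0/R$ and $\sigma=\rho/(2R)$. Lemma 3.1(i), applied to $v=c_0+\rho u$, gives $\langle c,u\rangle\le-2\sigma$ for $u\in\Sigma$. Suppose that for every $k$, (14) with $\mu=1/k$ fails at some $y_k$. Then $\sigma\|\hat y_k\|+\langle c,\hat y_k\rangle>0$ and $f(y_k,x^*)/\|\hat y_k\|\to0$. Lemma 3.1(ii) gives $u\in\Sigma$ with $\langle c,u\rangle\ge-\sigma$, a contradiction.

Taking $c=0$ and $c_0=0$ in these two arguments proves the second equivalence. □

### 4.2 The method and its finite termination

Fix $\lambda$ with $0<\lambda\le1/(2L)$ and $\lambda<2\beta/L^2$. Let $m$ be an integer with $[1+\lambda(2\beta-\lambda L^2)]^m\ge4$, and let $T$ be the $m$-fold composition of $s_\lambda$. By (6),

$$d(Tx,x^*)\le\tfrac12d(x,x^*)\qquad\forall x\in\mathcal X.\tag{15}$$

The choice $\lambda=\min\{\beta/L^2,1/(2L)\}$ allows $m=O(1+L^2/\beta^2)$.

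The method tries centres $w$ in (5). When the answer $z$ is not the solution, a few applications of $T$ to $z$ reveal the direction from $x^*$ to $z$, and this direction is used to correct $w$. The quantities $\sigma$, $\mu$, $c$ and $r_0$ need not be known.

**Algorithm 4.1** (Shifted Projection Method)

**Initialization:** Choose $x_0\in\mathcal X$ and one of the two rules

- (P), with $\ell_j=j$ and $N_j=4^j$;
- (G), with $\ell_j=2^j$ and $N_j=2n\ell_j$.

**Stage $j=1,2,\ldots$:** Compute

$$a_j=T^{\ell_jN_j}x_{j-1},\qquad x_j=T^{\ell_j}a_j,\qquad\tau=d(a_j,x_j).$$

In $\mathcal T_{x_j}\mathcal M$, put $v_0=\mathbf 0$ and $D_0=\{v:\|v\|\le2\tau\}$. For $i=0,\ldots,N_j-1$:

1. Compute $z_i=P_\lambda(x_j,\exp_{x_j}v_i)$ and $z_i'=T^{\ell_j}z_i$. If $z_i'=z_i$, stop and return $z_i$.
2. Let $e_i$ be the unit vector in the direction of $\exp_{x_j}^{-1}z_i-\exp_{x_j}^{-1}z_i'$.
3. Under (P), put $v_{i+1}=v_i-2^{-\ell_j}\tau e_i$. Under (G), let $v_{i+1}$ be the centroid of $D_{i+1}=\{v\in D_i:\langle v-v_i,e_i\rangle\le0\}$.

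By (15), the test in step 1 succeeds exactly when $z_i=x^*$. If $\tau=0$, then $a_j=x_j=x^*$ and the test succeeds for $i=0$.

**Lemma 4.1** *Assume (14), and put $\varrho=\min\{\lambda\mu,r_0/7\}$. Consider a stage with $\varepsilon:=2^{-\ell_j}\le\sigma/18$ and $0<\tau\le\varrho$. Identify $\mathcal T_{x_j}\mathcal M$ with $\mathcal T_{x^*}\mathcal M$ by $Q_{x_j}$. If $\|v_i\|\le2\tau$ and $z_i\ne x^*$, then*

$$\langle v_i-\tau c,e_i\rangle\ge2\varepsilon\tau.\tag{16}$$

*Proof* Write $x=x_j$, $w=\exp_xv_i$, $z=z_i$, $z'=z_i'$ and $u=\hat z/\|\hat z\|$.

By (15), $\|\hat x\|\le\varepsilon\|\hat a_j\|\le\varepsilon(\tau+\|\hat x\|)$. Hence $\|\hat x\|\le2\varepsilon\tau$ and $\|\hat w\|\le3\tau$. Since $\lambda L\le\frac12$, (8) and (4) give $\|\hat z\|\le2\|\hat w\|+\|\hat x\|\le7\tau$. Also $\|\hat z'\|\le\varepsilon\|\hat z\|$. Thus $x,w,z,z'$ lie in $\overline B(x^*,r_0)$, and $\|\hat x\|/r_0\le\varepsilon/2$.

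Apply (9) with $q=x$ to the pairs $(w,x)$ and $(z,z')$. This gives

$$\|v_i-\hat w\|\le\|\hat x\|+\tfrac\varepsilon2\|v_i\|\le3\varepsilon\tau$$

and

$$\big\|\exp_x^{-1}z-\exp_x^{-1}z'-\hat z\big\|\le\|\hat z'\|+\tfrac\varepsilon2d(z,z')\le2\varepsilon\|\hat z\|.$$

For nonzero vectors $p,p'$ one has $\big\|p/\|p\|-p'/\|p'\|\big\|\le2\|p-p'\|/\|p'\|$. Therefore $\|e_i-u\|\le4\varepsilon$.

Because $\tau/\lambda\le\mu$, (14) holds with $\tau/\lambda$ in place of $\mu$. Insert this in (8) and divide by $\|\hat z\|$ to get

$$\langle\hat w-\tau c,u\rangle\ge\sigma\tau-\lambda L\|\hat x\|\ge(\sigma-\varepsilon)\tau.$$

Since $\|v_i-\tau c\|\le3\tau$, we conclude that

$$\langle v_i-\tau c,e_i\rangle\ge\langle\hat w-\tau c,u\rangle-\|v_i-\hat w\|-3\tau\|e_i-u\|\ge(\sigma-16\varepsilon)\tau\ge2\varepsilon\tau.\qquad\square$$

**Theorem 4.1** *Let $f$ be obliquely conditioned with aperture $\sigma$ and modulus $\mu$. Then Algorithm 4.1 returns $x^*$ after solving at most*

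$$48\,m\,\max\left\{\Phi,\ \log_2\frac{2\,d(x_0,x^*)}{\min\{\lambda\mu,r_0/7\}}\right\}$$

*subproblems (5), where*

$$\Phi=\Big(\frac{18}\sigma\Big)^2\log_2\frac{18}\sigma\quad\text{under (P)},\qquad\Phi=n\Big(\log_2\frac{18}\sigma\Big)^2\quad\text{under (G)}.$$

*Proof* We first show that the algorithm stops during any stage that satisfies the hypotheses of Lemma 4.1. Suppose that it does not.

Under (P), $\|v_0-\tau c\|\le\tau$. Whenever $\|v_i-\tau c\|\le\tau$, we have $\|v_i\|\le2\tau$, and (16) gives

$$\|v_{i+1}-\tau c\|^2\le\|v_i-\tau c\|^2-3\varepsilon^2\tau^2.$$

By induction this holds for all $i<N_j=\varepsilon^{-2}$. Then $\|v_{N_j}-\tau c\|^2<0$, which is impossible.

Under (G), every $v_i$ lies in $D_0$. By (16), every $D_i$ contains the ball of radius $2\varepsilon\tau$ about $\tau c$. Grünbaum (1960) proved that a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume. Hence

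$$\varepsilon^n\le\frac{\operatorname{vol}D_{N_j}}{\operatorname{vol}D_0}\le(1-1/\mathrm e)^{N_j}<2^{-N_j/2}=\varepsilon^n,$$

which is again impossible.

It remains to count. Put $K_j=\ell_jN_j$. Under both rules, $4\le K_{j+1}/K_j\le8$. Stage $j$ solves at most

$$m(K_j+\ell_j)+N_j(1+m\ell_j)\le4mK_j$$

subproblems. By (15), in that stage $\tau\le2^{1-K_j}d(x_0,x^*)$. So the algorithm stops no later than the first stage $J$ for which

$$\ell_J\ge\log_2(18/\sigma)\qquad\text{and}\qquad K_J\ge\log_2\big(2d(x_0,x^*)/\varrho\big).$$

The total number of subproblems is then at most $6mK_J$.

Since $\ell_1\le2$, we have $J\ge2$, and one of the two inequalities fails at $J-1$. If the first fails, then $K_J\le8\Phi$ under either rule. If the second fails, then $K_J\le8\log_2(2d(x_0,x^*)/\varrho)$. □

Letting $\mu\to\infty$ and taking $r_0=\infty$ gives a bound that does not involve the initial point.

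**Corollary 4.1** *If $\mathcal M=\mathbb R^n$ and $x^*$ is a $\sigma$-corner of $\mathcal X$, then Algorithm 4.1 returns $x^*$ after at most $48m\Phi$ subproblems, from every initial point.*

**Remark 4.1** These bounds are informative for linearly conditioned problems too. Let $\mathcal X=[0,\infty)$ and $f(x,y)=(x+\gamma)(y-x)$ with $\gamma>0$. The modified projection method with $\lambda=1/2$ needs exactly $\lceil\log_2(1+x_0/\gamma)\rceil$ steps. The bound of Corollary 4.1 is independent of $x_0$ and $\gamma$.

The two methods behave differently on every Hadamard manifold.

**Example 4.1** Let $p\in\mathcal M$, let $u_1,\ldots,u_n$ be an orthonormal basis of $\mathcal T_p\mathcal M$, and put $\mathcal X=\bigcap_i\overline B(\exp_pu_i,1)$. Choose $\zeta\ge1$ that bounds the Hessians of $\frac12d^2(x,\cdot)$ on $B(p,3)$ for all $x\in\mathcal X$. Define

$$f(x,y)=\tfrac\zeta2\big[d^2(p,y)-d^2(p,x)\big]-\tfrac12d^2(x,y).$$

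The Hessian of $\frac12d^2(p,\cdot)$ is at least the identity, so (A1) holds. The bifunction is smooth and strongly monotone with $\beta=1$, and the triangle inequality gives (3) with $L=1$. Its solution is $x^*=p$.

The set $\mathcal X$ contains a short geodesic segment issuing from $p$ in the direction $\sum_iu_i$. Since $-f(y,p)=\frac{\zeta+1}2\|\hat y\|^2$, $f$ is not linearly conditioned. By Theorem 3.1, the modified projection method with step sizes at most $b<1$ runs forever from a nonempty relatively open set of initial points.

On the other hand, (1) gives $\langle u_i,\hat y\rangle\ge0$ for all $y\in\mathcal X$ and all $i$. So $p$ is an $n^{-1/2}$-corner, with $c=-n^{-1/2}\sum_iu_i$, and Algorithm 4.1 terminates from every initial point.

### 4.3 A lower bound

The following resisting-oracle argument, in the manner of Nemirovski and Yudin (1983), applies to all deterministic methods in the sense of Sect. 3.2.

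**Theorem 4.2** *Let $n\ge1$, $\sigma\in(0,1]$ and $N=\min\{n,\lfloor\sigma^{-2}\rfloor\}$. There is a box $\mathcal X\subset\mathbb R^n$ such that, for every deterministic method on $\mathcal X$, some bifunction $f$ has the following properties:*

*(i) $f$ is strongly monotone, is linearly conditioned, and satisfies Assumption (A) with $\beta=1$ and $L=2$;*

*(ii) its solution is a $\sigma$-corner of $\mathcal X$;*

*(iii) none of the points $x_0,\ldots,x_{N-1}$ produced by the method is the solution.*

*Proof* Write $x^{(i)}$ for the coordinates of $x$. Put $q=1/(6\sqrt N)$ and

$$\mathcal X=\prod_{i=1}^N[-q^i,q^i]\times\{0\}^{n-N}.$$

For $\omega\in\{-1,1\}^N$, define $G:\mathbb R^n\to\mathbb R^n$ by $G^{(1)}=2\omega_1q$, by $G^{(i)}=0$ for $i>N$, and by

$$G^{(i)}(x)=2\omega_iq^i\min_{l<i}\max\{0,\omega_lq^{-l}x^{(l)}\}\qquad\text{for }2\le i\le N.$$

Each of the first $N$ components is $2q$-Lipschitz, so $G$ is $\frac13$-Lipschitz. Hence $F(x)=\frac32(x-G(x))$ is $2$-Lipschitz and strongly monotone with modulus $1$. It follows that $f(x,y)=\langle F(x),y-x\rangle$ is strongly monotone and satisfies Assumption (A) with $\beta=1$ and $L=2$.

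At the vertex $x^*=(\omega_1q,\ldots,\omega_Nq^N,0,\ldots,0)$ we have $G(x^*)=2x^*$. Therefore, for $y\in\mathcal X$,

$$-f(y,x^*)\ge f(x^*,y)=\tfrac32\sum_{i\le N}q^i\,|y^{(i)}-\omega_iq^i|\ge q^N\|y-x^*\|.$$

So $x^*$ is the solution and (i) holds. With $c=N^{-1/2}(\omega,0)$ we get

$$\langle c,y-x^*\rangle=-N^{-1/2}\|y-x^*\|_1\le-\sigma\|y-x^*\|,$$

which is (ii).

If $\omega_kx^{(k)}\le0$, then $G^{(i)}(x)=0$ for all $i>k$. In that case $f(x,\cdot)$ depends only on $\omega_1,\ldots,\omega_k$. We may therefore fix the signs while the method runs: when it produces $x_{k-1}$, choose $\omega_k$ with $\omega_kx_{k-1}^{(k)}\le0$. Later choices do not change the functions already revealed. For the resulting $\omega$, the points $x_{k-1}$ and $x^*$ differ in the $k$th coordinate for $k=1,\ldots,N$. This is (iii). □

Thus, for Euclidean problems with $L/\beta=2$ whose solution is a $\sigma$-corner, the better of the two rules in Corollary 4.1 is optimal among deterministic methods up to a factor $O(\log^2(2/\sigma))$.

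## 5 Conclusions

Under (A5) and the stated step size restrictions, the modified projection method terminates from every initial point exactly when the origin is an interior point of $\mathcal C$, that is, under linear conditioning. For strongly monotone problems, no deterministic method can do with less if it must also solve all nearby problems. For a given problem satisfying (A5), however, it is enough that $\mathcal C$ has some interior point. The shifted projection method then finds the exact solution.

Our bounds count exactly solved subproblems and do not include the cost of the centroids in rule (G). We have not determined the optimal dependence on $L/\beta$, nor whether the logarithms of $1/\sigma$ in Theorem 4.1 are needed.
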